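\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{restated}{Theorem 1}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\target}{\hat{\varphi}}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{Universality of Equivariant Message Passing with One Finite Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to build an orthogonality-equivariant layer is to multiply the input vectors by a neural network of their inner products. The main theorem on Graph Mechanics Networks (GMN) says that such layers approximate every continuous equivariant function on inputs of full rank. Existing proofs work in two stages: they produce a continuous coefficient function, and then call on a universal approximation theorem to replace it by a network. In this paper, we give a proof with a single stage. On each orbit, the target equals the input times a constant matrix. One finite cover selects finitely many of these matrices, and three explicit ReLU layers average them. The whole argument takes less than a page and uses only elementary linear algebra and compactness. It needs no singular value decomposition, matrix inverse, polynomial invariant theory or prior approximation theorem. It also never uses the rank condition, so the theorem and its two corollaries are obtained together.
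\end{abstract}

\section{Introduction}

A model of a physical system should not depend on the coordinate frame in which the system is described. Consider, for example, predicting the acceleration of a hinge from forces, relative positions and relative velocities. If these vectors are rotated or reflected, the prediction should follow. GMN~\citep{huang2022} achieves this by stacking the vectors into a matrix $Z$ and returning $Z\sigma_w(Z^\top Z,h)$, where $h$ collects the non-geometric features and $\sigma_w$ is a Multi-Layer Perceptron (MLP). Theorem~1 of that paper states that this form approximates any continuous equivariant function when $Z$ has full row rank.

A proof faces three challenges. The first is algebraic: the target has to be written as $Z$ times a coefficient that depends only on $(Z^\top Z,h)$. The second is topological: an MLP is continuous, while the exact coefficient can blow up as $Z$ approaches a lower rank. The third is to produce the network. Earlier proofs treat the second and third challenges separately, and settle the third by citation.

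In this paper, we meet the three challenges as follows. \textbf{I.} For the algebra, we average the equivariance identity over two orthogonal matrices. This shows that one constant coefficient is exact for all inputs that share $(Z^\top Z,h)$. \textbf{II.} For the topology, we never ask how this coefficient varies. It stays accurate nearby, and an average of accurate coefficients is accurate. \textbf{III.} For the network, we form the averaging weights by clipping partial sums, with no product or quotient. The average is then itself a ReLU MLP, and nothing is left to approximate.

Our contribution is this short and complete proof. The density statement is known, also without the rank condition, and the next section gives the origin of each device that we use.

\section{Related Work}

The form $Z\sigma_w(Z^\top Z,h)$ extends the one-vector message of EGNN~\citep{satorras2021}. \citet{huang2022} argue its universality by extracting an exact coefficient from the Singular Value Decomposition (SVD) of $Z$, and then applying the Universal Approximation Theorem (UAT) of \citet{cybenko1989} and \citet{hornik1991}. \citet{han2022} carry the result over to systems under gravity. \citet[Proposition~4]{villar2021} show that an equivariant function is a combination of its inputs with invariant coefficients, which can be taken polynomial if the function is. Density at every rank follows from the polynomial case, as noted by \citet[Appendix~D.1]{dym2024}. The deduction uses the Stone--Weierstrass theorem, Haar averaging and the UAT~\citep[Proposition~2.4]{yarotsky2022}. Closest to our work, \citet[Proposition~1.1(i)]{liu2026} show that a continuous equivariant target is approximable on a compact set as soon as it has exact coefficients depending on given polynomial invariants, even discontinuous coefficients. Together with \citet{villar2021}, this gives the theorem without polynomial generators. Their proposition assumes that the coefficient model is universal, so this route also needs the UAT.

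The devices in our proof have classical sources. That inner products determine vectors up to an orthogonal map is standard; see \citet{weyl1946} for the associated invariant theory. The sign flip on an orthogonal complement comes from \citet[Lemma~3]{villar2021}. Our Lemma~\ref{lem:orbit} merges these two facts into one computation. Gluing approximations that are valid on single fibers is the idea behind the Stone--Weierstrass theorem for modules~\citep{nachbin1967}. Our weights are an additive version of the telescoping partition of unity in \citet[Theorem~2.13]{rudin1987}, and partitions of unity are a familiar tool for ReLU networks~\citep{yarotsky2017}. What we add is to let the gluing itself be the network, which removes the second stage.

\section{Universality of Equivariant Message Passing}

We first fix the notation. An input is a pair $(Z,h)\in\R^{d\times m}\times\R^c$, and $\gO(d)$ is the group of orthogonal $d\times d$ matrices. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_1$ for the sum of the absolute values of all entries, and $\relu(t)=\max(t,0)$. An MLP is a composition of affine maps with an entrywise activation between consecutive ones.

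Let $\Omega$ be a set of inputs that is preserved by $(Z,h)\mapsto(OZ,h)$ for every $O\in\gO(d)$. The two main examples are the whole space and the set where $\operatorname{rank}(Z)=d$. A function $\target:\Omega\to\R^{d\times m'}$ is \emph{equivariant} if
\begin{align}
\target(OZ,h)=O\target(Z,h),\qquad \forall O\in\gO(d),\ \forall (Z,h)\in\Omega.
\end{align}
The layer of \citet{huang2022}, which is equivariant for every choice of $\sigma_w$, is
\begin{align}
\varphi(Z,h)=Z\sigma_w(\gamma(Z,h)),\qquad \gamma(Z,h)=(Z^\top Z,h)\in\R^{m^2+c}. \label{eq:layer}
\end{align}

\subsection{Our General Construction}

Given centers $x_i\in\R^{m^2+c}$, radii $r_i>0$ and matrices $A_i\in\R^{m\times m'}$ for $i=1,\dots,n$, we set $s_0=1$ and
\begin{align}
u_i(x)&=\relu\big(2-\|x-x_i\|_1/r_i\big), \label{eq:bump}\\
s_i(x)&=\relu\big(1-u_1(x)-\dots-u_i(x)\big), \label{eq:rest}\\
\sigma_w(x)&=\sum_{i=1}^n\big(s_{i-1}(x)-s_i(x)\big)A_i. \label{eq:out}
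\end{align}
The three lines have the following roles.

\noindent\textbf{Bumps (Eq.~\ref{eq:bump}).} The function $u_i$ is positive only near $x_i$, where $A_i$ will be accurate. Since $|t|=\relu(t)+\relu(-t)$, two hidden layers compute all the $u_i$.

\noindent\textbf{Remainders (Eq.~\ref{eq:rest}).} Start with one unit of weight, and let each index $i$ in turn take the amount $u_i$, or whatever is left if that is less. The third hidden layer computes the remainders $s_i$.

\noindent\textbf{Average (Eq.~\ref{eq:out}).} The matrix $A_i$ receives the weight taken by index $i$. This is an affine function of $s_1,\dots,s_n$.

\smallskip
Hence $\sigma_w$ is exactly a ReLU MLP, with hidden widths $2n(m^2+c)$, $n$ and $n$.

\subsection{The Universality Theorem}

\begin{theorem}\label{th:main}
Let $\target:\Omega\to\R^{d\times m'}$ be continuous and equivariant. For every compact $K\subseteq\Omega$ and every $\epsilon>0$, there is a ReLU MLP $\sigma_w$ with three hidden layers such that $\|Z\sigma_w(Z^\top Z,h)-\target(Z,h)\|<\epsilon$ for all $(Z,h)\in K$.
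\end{theorem}

All proofs are in Appendix~\ref{app:proof}. Theorem~1 of \citet{huang2022} is the case where $m\ge d$ and $\Omega$ is the full-rank set. They leave the compact set implicit. It is a hypothesis of the approximation theorems they invoke, and the uniform statement is false without it (Appendix~\ref{app:more}).

Their first corollary concerns random inputs with independent, absolutely continuous entries and $m\geq d$. We need none of these assumptions, and no exceptional null set arises.

\begin{corollary}\label{cor:random}
Let $\target$ be continuous and equivariant on the whole space. Then some sequence of layers of the form in Eq.~\ref{eq:layer} converges to $\target$ uniformly on every bounded set. In particular, it converges at every realization of a random input, whatever its distribution.
\end{corollary}

Their second corollary allows $m<d$, provided that the target lies in the span of the input vectors. This proviso always holds, as was known from \citet[Lemma~3]{villar2021}.

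\begin{corollary}\label{cor:span}
Let $\target$ be continuous and equivariant on the whole space, with $m$ and $d$ arbitrary. Then the columns of $\target(Z,h)$ lie in the span of the columns of $Z$, and the conclusion of Theorem~\ref{th:main} holds on every compact set, whichever ranks occur in it.
\end{corollary}

The original theorem asks only for some MLP. A reader who wants a prescribed activation, or a single hidden layer, can convert our network afterwards. This optional step is the only place where we use the UAT.

\begin{corollary}\label{cor:act}
Theorem~\ref{th:main} also holds for MLPs with one hidden layer and any fixed continuous, non-polynomial activation.
\end{corollary}

\section{Comparisons}

\textbf{Baselines.} Table~\ref{tab:routes} lists what each route to the theorem has to establish or cite. We include the natural shortcut of the original proof, which replaces the SVD by the invariant coefficient $Z^\top(ZZ^\top)^{-1}\target(Z,h)$. For \citet{liu2026}, the comparison rests on the statement of their proposition. We have not examined its proof, which may use the same classical gluing principle.

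\begin{table}[ht]
\centering\small
\caption{Ingredients of the routes to universality.}
\label{tab:routes}
\smallskip
\begin{tabular}{P{3.3cm}P{3.7cm}P{4.0cm}P{2.2cm}}
\toprule
Route & Algebra & Continuous coefficient & Network\\
\midrule
\citet{huang2022} & two lemmas, then an SVD computation & continuity of spectral data, at full rank & UAT\\
\addlinespace
Right-inverse shortcut & orbits from $Z^\top Z$; inverse of $ZZ^\top$ & quotient-map argument, at full rank & UAT\\
\addlinespace
\citet{yarotsky2022} with \citet{villar2021} & generators of polynomial invariants and equivariants & Stone--Weierstrass; Haar averaging & UAT\\
\addlinespace
\citet{liu2026} with \citet{villar2021} & orbits from $Z^\top Z$; span lemma; invariant coefficients & Proposition~1.1(i) of Liu and Kileel & UAT\\
\midrule
This paper & Lemma~\ref{lem:orbit} & one finite cover & no further step\\
\bottomrule
\end{tabular}
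\end{table}

\noindent\textbf{Observations.}
\textbf{1.} The last column stands for real work. With $d=m=1$, $\target(z,h)=zf(h)$ and $z=1$, Theorem~\ref{th:main} says that MLPs approximate an arbitrary continuous $f$ on compact sets. The other routes thus cite a special case of the theorem and reduce the general case to it. Our covering argument proves the general case directly, with the same steps it would take for the special one.

\textbf{2.} Approximating the exact coefficient, as the first two routes do, fails near a drop in rank. For $d=m=m'=1$ and the odd function $\target(z)=\sqrt[3]{z}$, that coefficient is $|z|^{-2/3}$. No MLP with a continuous activation approximates it uniformly on the bounded full-rank set $0<|z|\le1$. We only estimate the error after multiplication by $Z$, so this example needs no special care.

\textbf{3.} The only continuity assumption we use is that of $\target$. The original proof treats the eigenvectors of $Z^\top Z$ as continuous functions of that matrix, which can fail at a repeated eigenvalue. The right-inverse shortcut repairs this at full rank. In our proof the question does not arise.

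\section{Conclusion}

We have proved the universality theorem of GMN from elementary linear algebra and one finite cover. An equivariant function has a constant coefficient on each orbit, and a ReLU network can average finitely many such coefficients exactly. The proof applies to every rank and every number of input vectors, and it exhibits the architecture. Like the original theorem, it gives no bound on the width.

\section{Reproducibility Statement}

Appendix~\ref{app:proof} proves Theorem~\ref{th:main} and Corollaries~\ref{cor:random} and~\ref{cor:span} without relying on any cited work. The one external result used for Corollary~\ref{cor:act} is stated in its proof.

\appendix
\section{The proof of Theorem~\ref{th:main}}\label{app:proof}

We write $\col Z$ for the column space of $Z$, and recall that $\gamma(Z,h)=(Z^\top Z,h)$. One lemma is needed.

\begin{lemma}\label{lem:orbit}
Let $\target$ be equivariant. For each $p\in\Omega$ there is a matrix $A_p\in\R^{m\times m'}$ such that $\target(Z,h)=ZA_p$ whenever $\gamma(Z,h)=\gamma(p)$.
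\end{lemma}

\begin{proof}
Let $p=(Y,h)$, and split $\target(Y,h)=YA_p+B$ with the columns of $B$ orthogonal to $\col Y$. If $Z^\top Z=Y^\top Y$, then $\|Yv\|=\|Zv\|$ for all $v\in\R^m$, so $Yv\mapsto Zv$ is a well-defined linear isometry of $\col Y$ onto $\col Z$. The orthogonal complements then have equal dimension, and we pick a linear isometry $Q:(\col Y)^\perp\to(\col Z)^\perp$. Extending the first isometry by $Q$ or by $-Q$ gives $O_\pm\in\gO(d)$ with $O_\pm Y=Z$. By equivariance,
\[
\target(Z,h)=O_\pm(YA_p+B)=ZA_p\pm QB.
\]
Averaging over the two signs gives the claim.
\end{proof}

We repeat the theorem before proving it.

\begin{restated}
Let $\target:\Omega\to\R^{d\times m'}$ be continuous and equivariant. For every compact $K\subseteq\Omega$ and every $\epsilon>0$, there is a ReLU MLP $\sigma_w$ with three hidden layers such that $\|Z\sigma_w(Z^\top Z,h)-\target(Z,h)\|<\epsilon$ for all $(Z,h)\in K$.
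\end{restated}

\begin{proof}
For $p\in K$, consider the values of $\gamma$ at which $A_p$ is inaccurate:
\[
C_p=\big\{\gamma(Z,h) : (Z,h)\in K,\ \|ZA_p-\target(Z,h)\|\ge\epsilon\big\}.
\]
This set is compact, as the continuous image of a closed subset of $K$. By Lemma~\ref{lem:orbit}, it does not contain $\gamma(p)$. Hence, for a small enough $r_p>0$, the function $u_p(x)=\relu(2-\|x-\gamma(p)\|_1/r_p)$ vanishes on $C_p$.

Since $u_p(\gamma(p))=2$, the open sets $\{u_p>1\}$ cover the compact set $\gamma(K)$. Take a finite subcover and relabel its indices as $1,\dots,n$. Let $\sigma_w$ be the resulting MLP of Eq.~\ref{eq:bump}--\ref{eq:out}, that is,
\[
\sigma_w=\sum_{i=1}^n\lambda_iA_i,\qquad \lambda_i=s_{i-1}-s_i,\qquad s_i=\relu(1-u_1-\dots-u_i).
\]

Fix $(Z,h)\in K$ and evaluate these functions at $x=\gamma(Z,h)$. All the $u_i$ are nonnegative and one of them exceeds $1$, so $1=s_0\ge s_1\ge\dots\ge s_n=0$. Thus the $\lambda_i$ are nonnegative and sum to $1$. If $\lambda_i>0$, then $u_i>0$, so $x\notin C_i$, and so $\|ZA_i-\target(Z,h)\|<\epsilon$. Therefore
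\[
\|Z\sigma_w(x)-\target(Z,h)\|\le\sum_{i=1}^n\lambda_i\,\|ZA_i-\target(Z,h)\|<\epsilon. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
For $j=1,2,\dots$, apply Theorem~\ref{th:main} to the closed ball of radius $j$ about the origin, with $\epsilon=1/j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:span}]
Lemma~\ref{lem:orbit} with $p=(Z,h)$ gives the first claim. Theorem~\ref{th:main} with $\Omega$ the whole space gives the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:act}]
We use the following theorem of \citet{leshno1993}, in the form of \citet[Theorem~3.1]{pinkus1999}. If $\rho:\R\to\R$ is continuous and not a polynomial, then every continuous function $\R^N\to\R$ is approximated uniformly on any compact set by linear combinations of the functions $x\mapsto\rho(a^\top x+b)$, with $a\in\R^N$ and $b\in\R$.

Take $\sigma_w$ from Theorem~\ref{th:main} with error $\epsilon/2$, and choose $M>0$ with $\|Z\|\le M$ on $K$. Applying the cited theorem to each entry of $\sigma_w$ gives a one-hidden-layer network $\sigma'$ with $\|\sigma'-\sigma_w\|<\epsilon/(2M)$ on $\gamma(K)$. Replacing $\sigma_w$ by $\sigma'$ changes the layer by less than $\epsilon/2$ on $K$.
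\end{proof}

\section{More discussions on the statement}\label{app:more}

Neither remark below is used in the proof.

\smallskip
\noindent\textbf{The compact set cannot be dropped.} Fix any continuous activation, let $d=m=m'=1$, and omit $h$. For each integer $k\ge1$, let $b_k$ be the supremum of $|\sigma_w(k^2)|$ over all MLPs whose depth, widths and absolute parameter values are at most $k$. It is finite, because there are finitely many such architectures and each has a compact parameter set. Choose a continuous odd function $\target$ with $\target(k)=k(b_k+1)$ for all $k\geq1$, for instance by linear interpolation. Being odd, it is equivariant. Any fixed MLP satisfies $|k\sigma_w(k^2)-\target(k)|\ge k$ for all large $k$. Its error is therefore unbounded on the full-rank inputs.

\smallskip
\noindent\textbf{The normalized layer.} After their theorem, \citet{huang2022} remark that it survives when $Z^\top Z$ is replaced by $Z^\top Z/\|Z^\top Z\|$. We do not claim this, and it fails if the scale is not supplied to the MLP in some other way. Indeed, the normalized layer satisfies $\varphi(2Z,h)=2\varphi(Z,h)$. Take $\target(Z,h)=\|Z\|^2Z$ and a full-rank $Z$ with $\|Z\|=1$. The values $E_1$ and $E_2$ of $\varphi-\target$ at $(Z,h)$ and $(2Z,h)$ satisfy $2E_1-E_2=6Z$, so one of them has norm at least $2$.

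\end{document}
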